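# The limits of covariance shrinkage under weak dependence of finite order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a covariance matrix from $T$ dependent observations of dimension $N=O(T)$. We assume that standardized linear combinations of the series have $4m$ bounded moments, and that covariances of their products, up to total degree $4m$, decay polynomially in the lag with exponent above $2m-1$. For bounded covariance matrices and $N$ proportional to $T$, the optimal polynomial shrinkage rule of degree $d$ with bounded coefficients can be estimated uniformly consistently if and only if $d\le m-1$. Thus conditions of eighth order support linear shrinkage and no higher degree. The minimax rate in operator norm is $1\wedge N^{1/(2m)}\sqrt{N/T}$, and we also find sharp rates for factor models. Finally, for $N$ proportional to $T$ and any fixed $\ell$, the nonlinear shrinkage oracle cannot be estimated uniformly consistently even from $\ell$-wise independent Gaussian observations.

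*AMS subject classification:* 62H12; 62C20; 60B20

*Keywords:* Sample covariance matrix; Shrinkage; Weak dependence; Minimax rate; Limited independence

## 1. Introduction

This paper asks how much can be learned about a large covariance matrix when serial dependence is restricted only through finitely many moments. Restrictions of this type are common. Examples are the cumulant condition of Andrews [3], the covariance coefficients of Doukhan and Louhichi [14], and the conditions on idiosyncratic errors in Bai and Ng [4]. They are easy to verify and need no model for the cross-section.

Sancetta [26] used such a condition, with eight moments, to extend the linear shrinkage of Ledoit and Wolf [18] to time series. His theorem covers cases where the optimal shrinkage intensity tends to zero. It leaves out a bounded covariance matrix shrunk towards the identity with $N$ proportional to $T$. Bartz and Müller [7] later reduced the finite sample bias of his estimator.

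For independent data the theory has since moved to nonlinear shrinkage. See Ledoit and Péché [17], Ledoit and Wolf [19], Lam [16], the eigenvector results in [13,21], and the higher order estimators in [9]. Burda and Jarosz [11] treat correlated samples within a random matrix model. It is natural to ask whether these gains are available under conditions like those in [26], by any method.

We show that they are not, and we find the exact limit. Under conditions on $4m$ moments, optimal polynomial shrinkage is feasible up to degree $m-1$ and no further. For $m=2$ this gives optimal linear shrinkage in the case left out of [26], and rules out optimal quadratic shrinkage. The same argument determines minimax rates. With eight moments, consistency in operator norm requires $T/N^{3/2}\to\infty$, whereas $T/N\to\infty$ suffices for independent data [1,25].

Our lower bounds hold for samples whose first $4m$ moments are exactly those of an iid Gaussian sample. Our upper bounds impose the dependence condition on all linear combinations of the series, which is more than [26] assumes.

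Several ingredients have precedents. Limited independence is known not to imply the central limit theorem [10], and its link with the moment problem is developed in [8]. Priors with matching moments are a standard source of lower bounds [20]. Kong and Valiant [15] estimate all spectral moments from independent data, and our moment estimators follow their idea. The main new step is a construction of dependent noise that imitates a second covariance matrix while keeping exactly Gaussian moments.

Section 2 states the results. Section 3 describes the construction behind the lower bounds. Section 4 contains the proofs.

We write $\|A\|_p$ for the Schatten norm, so $\|A\|_2$ is the Frobenius norm and $\|A\|_\infty$ is the operator norm. Inequalities between symmetric matrices refer to the semidefinite order, and $d_{TV}$ is total variation distance. The letter $C$ denotes constants that do not depend on $N$ or $T$. Throughout,

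$$N,T\to\infty,\qquad N/T\to c\in[0,\infty),\qquad \sigma:=\sqrt{N/T},\qquad k:=2m,$$

where $m\ge1$ is a fixed integer.

## 2. Estimation of the covariance matrix under conditions of finite order

Let $Y_1,\dots,Y_T$ be mean zero vectors in $\mathbb R^N$ with a common invertible covariance matrix $\Sigma$. For a set $J$ of times put $S_J:=(\#J)^{-1}\sum_{t\in J}Y_tY_t'$, and let $S$ be this matrix for the full sample. Fix $a>2m-1$ and $K\ge(4m-1)!!$.

**Condition 1.** For all vectors $e_i,f_j$ with $e_i'\Sigma e_i=f_j'\Sigma f_j=1$:

(1) $\mathbb E(e_1'Y_t)^{4m}\le K$ for every $t$;

(2) if $u+v\le4m$ and $s_1\le\dots\le s_u<s_u+g\le t_1\le\dots\le t_v$, then
$$\Big|Cov\Big(\prod_{i=1}^ue_i'Y_{s_i},\ \prod_{j=1}^vf_j'Y_{t_j}\Big)\Big|\le Kg^{-a}.$$

Let $\mathcal P_m$ be the class of laws satisfying Condition 1. Let $\mathcal G_m\subset\mathcal P_m$ consist of the laws whose mixed moments of degree at most $4m$ equal those of an iid $\mathcal N(0,\Sigma)$ sample.

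**Definition 1.** Fix $R>1$ and write $p_\beta(x):=\sum_{j=0}^d\beta_jx^j$. The *oracle of degree* $d$, denoted $\Sigma_d^*$, is the Frobenius projection of $\Sigma$ onto
$$\{p_\beta(S):\beta\in[-R,R]^{d+1}\}.$$
The *nonlinear oracle* $\Sigma_\infty^*$ is the projection of $\Sigma$ onto the space of all functions of $S$.

The case $d=1$ is linear shrinkage towards a multiple of the identity. If $S$ has simple eigenvalues with eigenvectors $u_i$, then $\Sigma^*_\infty=\sum_i(u_i'\Sigma u_i)u_iu_i'$, the benchmark of [17,19].

To estimate $\Sigma_d^*$ we split the sample, in the spirit of [16]. Let $n:=\lfloor T^{1-1/k}\rfloor$. Let $S_-$ and $S_+$ be the sample covariance matrices of the first $T-2n$ and the last $n$ observations. Define $\tilde\Sigma_d:=p_{\hat\beta}(S)$, where
$$\hat\beta\in\arg\min_{\beta\in[-R,R]^{d+1}}\Big\{\|p_\beta(S)\|_2^2-2\operatorname{tr}\big(p_\beta(S_-)S_+\big)\Big\}.\tag{1}$$

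**Theorem 1.** *Suppose $c>0$.*

(1) *If $d\le m-1$, then $\|\tilde\Sigma_d-\Sigma_d^*\|_2^2=o_p(N)$, uniformly over the laws in $\mathcal P_m$ with $\|\Sigma\|_\infty\le K$. On the same class, $N^{-1}\operatorname{tr}\Sigma^j$ has a uniformly consistent estimator for each $j\le m$.*

(2) *If $m\le d\le\infty$, no estimator $\tilde\Sigma$ satisfies $\|\tilde\Sigma-\Sigma_d^*\|_2^2=o_p(N)$ uniformly over the laws in $\mathcal G_m$ with $I\le\Sigma\le2I$. On this class, $N^{-1}\operatorname{tr}\Sigma^{m+1}$ has no uniformly consistent estimator.*

Call $\rho_T$ the *minimax rate* on a class if some estimator has error $O_p(\rho_T)$ uniformly over the class and no estimator has error $o_p(\rho_T)$ uniformly over it. Let
$$\mathcal F_r:=\{\Sigma:I\le\Sigma\le2I,\ \operatorname{rank}(\Sigma-I)\le r\},$$
where $r$ may depend on $T$. The choice $r=N$ imposes no factor structure.

**Theorem 2.** *Let $c\in[0,\infty)$ and $m+1\le r\le N$. The following statements hold both for $\mathcal P_m$ and for $\mathcal G_m$.*

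(1) *For $\Sigma\in\mathcal F_r$, the minimax rate in operator norm is*
$$1\wedge N^{1/(2m)}\sqrt{N/T}.$$

(2) *For $\Sigma\in\mathcal F_r$, the minimax rate in Frobenius norm is*
$$\sqrt r\,\Big\{1\wedge(N/r)^{1/(2m)}\sqrt{N/T}\Big\}.$$

(3) *Let $r$ be fixed. Consider all $\Sigma\ge I$ such that $\Sigma-I$ has rank at most $r$ and its nonzero eigenvalues are at least a given $\theta_T>0$. The rank of $\Sigma-I$ has a uniformly consistent estimator if $\theta_T/(N^{1/(2m)}\sigma)\to\infty$. It has none if this ratio tends to zero.*

One might suspect that these obstacles arise only because Condition 1 is stated in terms of polynomials. The next condition, for fixed $\ell\ge1$ and $b>0$, restricts whole distributions.

**Condition 2.** (1) Any $\ell$ of the vectors $Y_1,\dots,Y_T$ are independent $\mathcal N(0,\Sigma)$.

(2) For every deterministic $N\times\ell$ matrix $A$, the law of $(A'Y_1,\dots,A'Y_T)$ is within $T^{-b}$, in total variation, of that of an iid $\mathcal N(0,A'\Sigma A)$ sample.

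**Theorem 3.** *Suppose $c>0$. For every $\ell$ and $b$ there is an $m$ such that the impossibility statements of Theorems 1(2) and 2(3) hold with $\mathcal G_m$ replaced by the class of laws satisfying Condition 2. In particular, the nonlinear oracle has no uniformly consistent estimator under Condition 2, even when $I\le\Sigma\le2I$.*

### 2.1. Remarks on the theorems

If an estimator $\tilde\Sigma$ takes values in the convex set that defines $\Sigma_d^*$, then
$$\|\tilde\Sigma-\Sigma\|_2^2-\|\Sigma_d^*-\Sigma\|_2^2\ge\|\tilde\Sigma-\Sigma_d^*\|_2^2 .$$
So Theorem 1(2) also says that no rule of the given form attains the oracle loss up to $o_p(N)$ uniformly. For $d=\infty$ this covers every data-driven function of $S$, whether it is chosen by a random matrix formula or by cross-validation. The statement about $\operatorname{tr}\Sigma^{m+1}$ shows that the spectral distribution of $\Sigma$ has no uniformly consistent estimator either.

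By Theorem 2(1), the sample covariance matrix is rate optimal whenever uniform consistency is possible. Truncation, medians of block estimates and similar devices cannot remove the factor $N^{1/(2m)}$.

For iid Gaussian data and $c>0$, a factor separates from the bulk of the spectrum once its strength exceeds $\sqrt c$ [6]. Under Condition 1 with eight moments, the threshold for counting factors is of order $N^{1/4}$.

These are worst case statements. They show that a justification of nonlinear shrinkage needs more than Conditions 1 and 2 provide. They do not say that it fails in any particular standard time series model.

### 2.2. Remarks on the technical conditions

*2.2.1. Condition 1.* For $m=2$ it asks for eight moments and $a>3$, as in [26]. It is stronger than Condition 2 of [26] in two respects: it applies to all linear combinations, and it allows all splits with $u+v\le8$. This does not weaken the lower bounds. Concatenating independent copies of a sample in $\mathcal G_2$ gives a sequence that satisfies Conditions 2 and 4 of [26] with all dependence coefficients zero.

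*2.2.2. Condition 2.* Part (2) implies that every $\ell$-dimensional projection of the sample is absolutely regular, with coefficient at most $3g^{-b}$ at lag $g\le T$. We do not determine the best relation between $m$ and $(\ell,b)$ in Theorem 3. The sharp thresholds are those of Theorems 1 and 2.

## 3. Indistinguishable samples

Arrange the observations as the columns of an $N\times T$ matrix, and let $G$ be such a matrix with iid standard normal entries. Call a random matrix *bi-invariant* if its law is unchanged by left and right multiplication by orthogonal matrices. Call it *admissible* if it is bi-invariant and has the same mixed moments as $G$ up to degree $4m$. If $Z$ is admissible, then the law of $\Sigma^{1/2}Z$ belongs to $\mathcal G_m$.

Put
$$H(Z):=(ZZ'/T-I)/\sigma .$$
The spectral distribution of $H(G)$ converges in probability to a compactly supported law $\nu$ that has a positive density on $(\sqrt c-2,\sqrt c+2)$. It is a standardized Marchenko–Pastur law if $c>0$ [22] and the semicircle law if $c=0$ [5].

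**Proposition 1.** *Let $\Lambda_0,\Lambda_1$ be positive definite diagonal $N\times N$ matrices such that*
$$\|\Lambda_\alpha-I\|_k=o(N^{1/k}\sigma)\quad(\alpha=0,1),\qquad \operatorname{tr}\Lambda_0^j=\operatorname{tr}\Lambda_1^j\quad(j\le m).\tag{2}$$
*Let $\Sigma_\alpha:=O_\alpha\Lambda_\alpha O_\alpha'$, where $O_0,O_1$ are independent Haar orthogonal matrices. There are admissible $Z_0,Z_1$, independent of $O_0,O_1$, such that*
$$d_{TV}\big(\Sigma_0^{1/2}Z_0,\ \Sigma_1^{1/2}Z_1\big)\to0 .$$
*Moreover, the spectral distribution of $H(Z_\alpha)$ converges weakly to $\nu$, uniformly over outcomes.*

**Example 1.** Take $m=2$ and $N=T$. The triples $(0,3,3)$ and $(1,1,4)$ have the same sum and the same sum of squares. So for any $\theta=o(N^{1/4})$, two factors of strength $3\theta$ cannot be distinguished from three factors of strengths $\theta,\theta,4\theta$.

The construction uses each candidate covariance matrix as noise for the other. For a bi-invariant $Z_*$, the matrices $\Sigma_0^{1/2}(\Sigma_1^{1/2}Z_*)$ and $\Sigma_1^{1/2}(\Sigma_0^{1/2}Z_*)$ have the same law. The work lies in giving the matrices in brackets Gaussian moments.

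These moments fix both the mean and the variance of $\operatorname{tr}H^j$ when $j\le m$. We meet those constraints by adjusting the spectrum of $Z_*$. A trace with $j>m$ enters the constraints only linearly, so its error can be cancelled on an event of small probability. This difference is the source of the threshold in Theorem 1.

## 4. Asymptotics and proofs

### 4.1. Moment bounds

**Lemma 1.** *Under Condition 1, if $\#J=n$ and $E:=\Sigma^{-1/2}S_J\Sigma^{-1/2}-I$, then*
$$\mathbb E\|E\|_k^k\le CN\{(N/n)^m+(N/n)^{k-1}\}.$$
*Also, $\mathbb E(e'Ef)^2\le C/n$ for unit vectors $e,f$.*

**Proof.** Let $2\le p\le k$. For unit vectors $e_l,f_l$ put $\xi_{l,t}:=(e_l'\Sigma^{-1/2}Y_t)(f_l'\Sigma^{-1/2}Y_t)$. All mixed moments of $\xi_{1,t_1},\dots,\xi_{p,t_p}$ in which each variable appears at most once are bounded. Hence so is their joint cumulant.

Suppose the largest gap between the ordered times is $g\ge1$. By Condition 1, each of these moments factorizes across the gap up to an error $Kg^{-a}$. The cumulant is a polynomial in the moments and vanishes under exact factorization, so it is $O(g^{-a})$. At most $Cn(g+1)^{p-2}$ tuples have largest gap $g$, and $a>p-1$. Summing gives
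$$|\operatorname{cum}(e_1'Ef_1,\dots,e_p'Ef_p)|\le Cn^{1-p}.\tag{3}$$
The case $p=2$ is the second assertion.

Expand $\mathbb E\operatorname{tr}E^k=\sum\mathbb E\,E_{i_1i_2}\cdots E_{i_ki_1}$ in cumulants. Only partitions of the $k$ factors without singletons contribute. Fix one, with $v\le m$ blocks. Form a multigraph whose vertices are the blocks and in which each index $i_l$ joins the blocks of the two factors containing it. This graph is connected.

Choose a spanning tree and fix the $k-v+1$ indices outside it. Each block is a multilinear form, bounded on unit vectors by (3). A leaf has one free index, so it defines a vector whose Euclidean norm obeys the same bound. Summing over that index inserts this vector into the neighbouring form. Removing the leaves one at a time bounds the sum over all tree indices by $Cn^{v-k}$.

The partition therefore contributes at most $CN(N/n)^{k-v}$, and $m\le k-v\le k-1$. □

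**Lemma 2.** *Assume Condition 1 and $\|\Sigma\|_\infty\le K$. Let $A:=\Sigma^iS_{J_1}\cdots S_{J_j}$, where $0\le i,j\le m-1$ and $J_1,\dots,J_j\subset[1,s]$ have cardinalities of order $T$. Let $J\subset[s+g,T]$ and $\#J=n$. Then*
$$\mathbb E\big[N^{-1}\operatorname{tr}A(S_J-\Sigma)\big]^2\le C(n^{-1}+N^{2j}g^{-a}).$$

**Proof.** Put $\Delta:=S_J-\Sigma$. Expand the square of $\operatorname{tr}(S_{J_1}\cdots S_{J_j}\cdot\Delta\Sigma^i)$ into $N^{2j+2}$ terms. Each is an average of products of $4j$ linear forms at times up to $s$ and two centered quadratic forms at times from $s+g$ on. Since $4j+4\le4m$, replacing $\Delta$ by a copy independent of $A$ changes the total expectation by at most $CN^{2j+2}g^{-a}$.

For the independent copy, condition on $A$ and use its singular value decomposition. Minkowski's inequality and Lemma 1 bound the conditional second moment by $C\|A\|_1^2/n$. Finally, $\|A\|_1\le CN^{1-j/k}\prod_l\|S_{J_l}\|_k$, so $\mathbb E\|A\|_1^2\le CN^2$ by Hölder's inequality and Lemma 1. □

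### 4.2. Construction of admissible noise

We use the following standard facts.

- The norm $\|H(G)\|_\infty$ is bounded in every $L_p$. This follows from the Gaussian tail bounds for extreme singular values in [12].
- Gaussian vectors satisfy the Poincaré inequality, and all $L_p$ norms ($1\le p<\infty$) are equivalent on Gaussian polynomials of bounded degree.
- If $f$ is $L$-Lipschitz on $SO(N)$ for the Frobenius distance, then under Haar measure $f-\mathbb Ef$ has $L_p$ norm at most $C_pL/\sqrt N$ [23, Chapter 5].

**Notation 1.** Put $x_j(Z):=\operatorname{tr}H(Z)^j-\mathbb E\operatorname{tr}H(G)^j$ and $x:=(x_1,\dots,x_m)$. The *weight* of $\prod_jx_j^{n_j}$ is $\sum_jjn_j$. Let $\phi(x)$ be the vector of all monomials in $x_1,\dots,x_m$ of weight at most $k$, including the constant.

**Lemma 3.** *A bounded bi-invariant $Z$ is admissible if*
$$\mathbb E\phi(x(Z))=\mathbb E\phi(x(G)),\qquad \mathbb E\,x_j(Z)\phi(x(Z))=\mathbb E\,x_j(G)\phi(x(G))\quad(m<j\le k).\tag{4}$$

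**Proof.** Take a polynomial of degree at most $2k$ in the entries. Averaging it over left and right orthogonal multiplication changes neither of its two expectations. On rectangular diagonal matrices the average is symmetric in the diagonal entries and even in each. It is therefore a polynomial in $\operatorname{tr}(ZZ')^j$, and hence in the $x_j$, of weight at most $k$. A monomial of weight at most $2m$ contains at most one factor $x_j$ with $j>m$. All such monomials are covered by (4). □

**Lemma 4.** *Each $x_j(G)$ is bounded in every $L_p$. Every subsequence has a further subsequence along which*
$$\mathbb E\phi(x(G))\to\sum_i\pi_i\phi(z_i),$$
*for finitely many fixed points $z_i\in\mathbb R^m$ and weights $\pi_i>0$, where the vectors $\phi(z_i)$ span the whole space.*

**Proof.** Write $H=H(G)$. The gradient of $x_j$ in $G$ is $2j(T\sigma)^{-1}H^{j-1}G$. Hence, in every $L_p$,
$$\langle\nabla x_i,\nabla x_j\rangle=\frac{4ij}N\operatorname{tr}\big(H^{i+j-2}(I+\sigma H)\big)\to\Gamma_{ij}:=4ij\int h^{i+j-2}(1+\sqrt c\,h)\,d\nu(h).$$
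The Poincaré inequality and the equivalence of norms give the first assertion. The matrix $(\Gamma_{ij})_{i,j\le m}$ is positive definite, because $1+\sqrt c\,h$ is nonnegative on the support of $\nu$ and positive on an interval in it.

Pass to a subsequence along which $x(G)$ converges in law, and so in moments, to some $x^*$. We claim that no nonzero polynomial vanishes at $x^*$ almost surely. The argument is a simple case of the integration by parts used in [24].

Let $\mathcal L$ be the Ornstein–Uhlenbeck generator. For any polynomial $\psi$ on $\mathbb R^m$,
$$\sum_{j\le m}\mathbb E\,\partial_j\psi(x)\langle\nabla x_i,\nabla x_j\rangle=-\mathbb E\,\psi(x)\mathcal Lx_i .$$
Since $x_i$ has degree $2i$ in $G$, $\mathcal Lx_i$ is bounded in $L_2$. If $\psi(x^*)=0$ almost surely, the right side tends to zero. Invertibility of $\Gamma$ then gives $\mathbb E\,\partial_j\psi(x^*)=0$ for every $j$.

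Now let $q$ be a nonzero polynomial of least degree with $q(x^*)=0$ almost surely. Taking $\psi=q\,\partial_jq$ gives $\mathbb E(\partial_jq(x^*))^2=0$. By minimality every $\partial_jq$ is the zero polynomial, so $q$ is a nonzero constant. This contradiction proves the claim.

It follows that $\mathbb E\phi(x^*)$ is interior to the convex hull of $\phi(\mathbb R^m)$, relative to the hyperplane where the constant coordinate is one. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial with mean zero. An interior point is also interior to the convex hull of finitely many points $\phi(z_i)$. These points span, and it is a strictly positive combination of them. □

We next produce matrices with prescribed traces. Choose for each $T$ a realization of $G$ such that the eigenvalues $h_1,\dots,h_N$ of $H(G)$ are uniformly bounded and their distribution tends to $\nu$. Let $\chi\ge0$ be continuous, nonzero and supported in $[\sqrt c+\frac12,\sqrt c+1]$. For $\tau$ in a small fixed neighbourhood of $0\in\mathbb R^k$, put
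$$h_i(\tau):=h_i+\chi(h_i)\sum_{l=1}^k\tau_lh_i^{l-1},\qquad H_\tau:=\operatorname{diag}(h_i(\tau)),\qquad W_\tau:=I+\sigma H_\tau .$$
Only positive $h_i$ move, and they stay positive. So $W_\tau\ge0$ has rank at most $T$, and there is a bi-invariant $Z(\tau)$ such that $H(Z(\tau))$ has the spectrum of $H_\tau$.

The map $\Psi_T(\tau):=(N^{-1}\operatorname{tr}H_\tau^j)_{j\le k}$ converges uniformly to a polynomial map $\Psi$. The value $\Psi(0)$ is the vector of the first $k$ moments of $\nu$.

**Lemma 5.** *If continuous maps $F_T$ converge uniformly to $\Psi$ near $0$ and $y_T\to\Psi(0)$, then for large $T$ the equation $F_T(\tau)=y_T$ has a solution $\tau_T$, with $\tau_T\to0$.*

**Proof.** The Jacobian of $\Psi$ at $0$ is $(j\int h^{j+l-2}\chi\,d\nu)_{j,l\le k}$, which is invertible. So $\Psi$ has a continuous local inverse on a closed ball around $\Psi(0)$. On that ball, the continuous map $y\mapsto y_T+y-F_T(\Psi^{-1}y)$ tends uniformly to the center. By Brouwer's theorem it has a fixed point $y$ for large $T$, and $y\to\Psi(0)$. Take $\tau_T=\Psi^{-1}y$. □

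**Lemma 6.** *Assume (2), and let $U_\alpha(\tau):=\Sigma_\alpha^{1/2}Z(\tau)$ with independent factors. The following hold uniformly in $\tau$.*

(1) *For $j\le k$, $\operatorname{tr}H(U_\alpha(\tau))^j=\operatorname{tr}H_\tau^j+o(N)$. The Lévy distance between the spectral distributions of $H(U_\alpha(\tau))$ and $H_\tau$ is $o(1)$. Both bounds are uniform over outcomes.*

(2) *For $j\le m$, the mean of $x_j(U_\alpha(\tau))$ does not depend on $\alpha$, and all its centered absolute moments tend to zero.*

**Proof.** Put $D:=(\Lambda_\alpha-I)/\sigma$. By (2) and Hölder's inequality, $\|D\|_p^p=o(N)$ for $1\le p\le k$. The spectrum of $H(U_\alpha(\tau))$ has the same law as that of
$$H_\tau+W_\tau^{1/2}ODO'W_\tau^{1/2},\tag{5}$$
with $O$ Haar. We may take $O\in SO(N)$ because $D$ commutes with a reflection.

Expand the trace of the $j$th power of (5). Apart from $\operatorname{tr}H_\tau^j$, each term has $i$ factors $ODO'$, with $1\le i\le j$, and its other factors are bounded in operator norm. It is at most $C\|D\|_i^i=o(N)$. The claim about spectral distributions follows from $\|D\|_2^2=o(N)$ and the Hoffman–Wielandt inequality.

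Now let $j\le m$. Changing the occurrences of $O$ one at a time shows that such a term is Lipschitz in $O$ with constant $C\|D\|_{2i}^i$. This is $o(\sqrt N)$ because $2i\le k$. Concentration on $SO(N)$ gives the bound on centered moments.

The mean is an orthogonally invariant polynomial in $D$ of degree at most $m$. It therefore depends on $D$ only through $\operatorname{tr}D,\dots,\operatorname{tr}D^m$, which by (2) do not depend on $\alpha$. □

**Proof of Proposition 1.** By the subsequence principle, it suffices to work along a subsequence given by Lemma 4 and to obtain distance at most $\eta$, for an arbitrary fixed $\eta\in(0,1)$, together with the spectral convergence.

*Step 1: the common part.* For each point $z_i$ there is $\tau_i\to0$ such that
$$\mathbb E\,x(U_\alpha(\tau_i))=z_i\qquad(\alpha=0,1).$$
To see this, apply Lemma 5 as follows. For $j\le m$, take the $j$th coordinate of $F_T$ to be $N^{-1}\mathbb E\operatorname{tr}H(U_\alpha(\tau))^j$, with target $N^{-1}(\mathbb E\operatorname{tr}H(G)^j+z_{ij})$. For $j>m$, take the $j$th coordinate of $\Psi_T$, with target $\Psi_j(0)$. By Lemma 6, $F_T\to\Psi$ uniformly and $F_T$ does not depend on $\alpha$.

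Let $Z_*$ equal $Z(\tau_i)$ with probability $\pi_i$, and put $U_\alpha:=\Sigma_\alpha^{1/2}Z_*$. This matrix is bi-invariant. By Lemmata 4 and 6,
$$\mathbb E\phi(x(U_\alpha))=\mathbb E\phi(x(G))+o(1),\qquad \max_{j\le k}|x_j(U_\alpha)|=o(N),\tag{6}$$
where the second bound is uniform over outcomes.

*Step 2: exact correction.* Fix $\alpha$. Since the $\phi(z_i)$ span, (6) gives weights $\pi_i'\to\pi_i$ with
$$(1-\eta)\mathbb E\phi(x(U_\alpha))+\eta\sum_i\pi_i'\phi(z_i)=\mathbb E\phi(x(G)).\tag{7}$$
They are eventually positive, and the constant coordinate shows that they sum to one. Again by spanning and (6), for $m<j\le k$ there are numbers $y_{ij}=o(N)$ with
$$(1-\eta)\mathbb E\,x_j(U_\alpha)\phi(x(U_\alpha))+\eta\sum_i\pi_i'y_{ij}\phi(z_i)=\mathbb E\,x_j(G)\phi(x(G)).\tag{8}$$

Lemma 5 with $F_T=\Psi_T$ gives $\tau_i'\to0$ such that $x(Z(\tau_i'))=z_i$ and $x_j(Z(\tau_i'))=y_{ij}$ for $m<j\le k$. Let $V_\alpha$ equal $Z(\tau_i')$ with probability $\pi_i'$. Give $Z_{1-\alpha}$ the law
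$$(1-\eta)\operatorname{Law}(U_\alpha)+\eta\operatorname{Law}(V_\alpha),$$
independently of $O_0,O_1$. It is admissible by (7), (8) and Lemma 3. The spectral convergence follows from Lemma 6(1) and $\tau_i,\tau_i'\to0$.

*Step 3: comparison.* Put $B:=\Sigma_0^{1/2}\Sigma_1^{1/2}$. The laws of $\Sigma_0^{1/2}Z_0$ and $\Sigma_1^{1/2}Z_1$ contain, each with weight $1-\eta$, the laws of $BZ_*$ and $B'Z_*$.

The law of $B$ is invariant under orthogonal conjugation, and that of $Z_*$ under left multiplication. Hence $BZ_*$ has the law of $OB\tilde OZ_*$, with $O,\tilde O$ Haar and all factors independent. This law depends on $B$ only through its singular values. The same reasoning applies to $B'$, which has the same singular values. So the two components coincide and the distance is at most $\eta$. □

### 4.3. From matching moments to exact independence

In this subsection $c>0$, and all bounds are uniform over admissible $Z$. Call a collection of columns $z_t$ *$L$-regular* if $|z_s'z_t-N1_{\{s=t\}}|\le L\sqrt{N\log N}$ for all $s,t$ in the collection.

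**Lemma 7.** *Given $\ell,b,L$, the following hold for every admissible $Z$ if $m$ is a sufficiently large multiple of four.*

(1) *Any $\ell$ orthonormal combinations of the rows of $Z$ are within $O(N^{-b})$, in total variation, of a standard Gaussian matrix.*

(2) *There is a law $Q$ within $O(N^{-b})$ of that of $Z$ under which any $\ell$ or fewer columns have density $1+O(N^{-b})$, relative to the standard Gaussian law, on the set where they are $L$-regular.*

**Proof.** Let $\delta:=1/100$, and let $\Omega$ be the bi-invariant event on which $\|H\|_\infty,|x_1|,|x_2|,|x_4|$ are all at most $N^\delta$. The expectations of $\operatorname{tr}H^k$ and of $x_j^{k/4}$, $j\le4$, are the same for $Z$ and $G$. So under both laws
$$\Pr(\Omega^c)=O(N^{1-\delta k/4}).\tag{9}$$
Since $\mathbb E\operatorname{tr}H(G)=0$ and $\mathbb E\operatorname{tr}H(G)^2=N+1$, on $\Omega$ we have
$$\operatorname{tr}H=O(N^\delta),\qquad\operatorname{tr}H^2=N+O(N^\delta),\qquad\operatorname{tr}H^4=O(N).\tag{10}$$

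Let $X$ be $\sqrt N$ times the leading $\ell\times\ell$ block of $H$. By right invariance, the conditional law of the first $\ell$ rows given $X$ is the same for $G$, for $Z$, and for $Z$ conditioned on $\Omega$. So it suffices to compare laws of $X$.

*A formula for the density.* Fix a spectrum $h=(h_n)$ of $H$ in $\Omega$. With $g$ an $N\times\ell$ standard Gaussian matrix, set
$$A:=g'\operatorname{diag}(h)g/\sqrt N,\qquad B:=(g'g-NI)/\sqrt N .$$
For symmetric $\Theta,\Xi$, put $M_n:=h_n\Theta+\Xi$ and $\rho^2:=\|\Theta\|_2^2+\|\Xi\|_2^2$. The characteristic function of $(A,B)$ is
$$\varphi_h(\Theta,\Xi)=e^{-\mathrm i\sqrt N\operatorname{tr}\Xi}\prod_{n=1}^N\det\big(I-2\mathrm iM_n/\sqrt N\big)^{-1/2}.$$
By (10), the averages over $n$ of $\|M_n\|_2^2$ and $\|M_n\|_2^4$ are $(1+o(1))\rho^2$ and $O(\rho^4)$. By the Paley–Zygmund inequality, a fixed proportion of the $n$ satisfy $\|M_n\|_2^2\ge\rho^2/4$. Thus, for some $c_1>0$,
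$$|\varphi_h|\le(1+\rho^2/N)^{-c_1N}.\tag{11}$$
Hence $(A,B)$ has a uniformly Lipschitz density $f_h$.

The polar decomposition of $g$ gives $A=(I+B/\sqrt N)^{1/2}X(I+B/\sqrt N)^{1/2}$, where $X$ has its conditional law given $h$ and is independent of $B$. Letting $B\to0$ shows that $X$ has conditional density $f_h(\cdot,0)/f_B(0)$. Here $f_B$ is a standardized Wishart density, and $f_B(0)$ has a positive limit.

*Polynomial approximation.* For $\rho\le N^\delta$,
$$\log\varphi_h=-\mathrm i\sqrt N\operatorname{tr}\Xi+\sum_{j\ge1}\frac{(2\mathrm i)^j}{2jN^{j/2}}\sum_n\operatorname{tr}M_n^j=-\rho^2+O(N^{-1/3}).$$
This uses (10) for $j\le2$, and the bound $\ell N(4N^{2\delta-1/2})^j$ on the $j$th term for $j\ge3$.

Fix $p\ge4$. Truncate this series at $j=p$, and truncate the exponential series of $\rho^2+\log\varphi_h$ at power $p$. On $\Omega$ this gives $\varphi_h=q+O(N^{-p/3})$, where $q$ is a polynomial in the $x_j$ of weight at most $p^2$. Its coefficients are bounded by a power of $N$ that does not depend on $k$.

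If $k\ge2p^2$, then $q$ has the same mean and the same second absolute moment under $Z$ and $G$. By (9) and the Cauchy–Schwarz inequality, for $k$ large enough $\mathbb E|q|1_{\Omega^c}=O(N^{-p/3})$ under both laws. So the two values of $\mathbb E\varphi_h1_\Omega$ differ by $O(N^{-p/3})$ when $\rho\le N^\delta$.

*Inversion.* By (11), the integral of $|\varphi_h|$ over $\rho>N^\delta$ is smaller than any power of $N$. So the densities of $X$ restricted to $\Omega$, under $Z$ and under $G$, differ uniformly by $O(N^{\delta\ell(\ell+1)-p/3})$. Both vanish when $\|X\|_\infty>N^{1/2+\delta}$. Given any $b_1$, choosing first $p$ and then $k$ large makes the total variation distance between the two laws of $X$ of order $N^{-b_1}$. With left invariance, this proves (1).

By (11), the density of $X$ under $Z$ conditioned on $\Omega$ is uniformly Lipschitz. So is its unconditional density under $G$, whose characteristic function is bounded by $(1+4\|\Theta\|_2^2/T)^{-T/4}$. Two such functions on $\mathbb R^w$, $w=\ell(\ell+1)/2$, at $L_1$ distance $O(N^{-b_1})$ are at uniform distance $O(N^{-b_1/(w+1)})$.

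When the entries of $X$ are $O(\sqrt{\log N})$, the Wishart density formula shows that the density under $G$ is of order $\exp(-\|X\|_2^2/4)$. This is at least $N^{-C}$, with $C$ independent of $k$. For large $b_1$, the ratio of the two densities on this set is therefore $1+O(N^{-b})$.

The event $\Omega$ does not depend on $\ell$, so the same conditioning works for any smaller number of rows. The transpose of $Z$ is admissible with $N$ and $T$ interchanged. Applying the ratio bound to it proves (2). □

The next lemma is a continuous analogue of the correction of almost limited independence in [2].

**Lemma 8.** *Given $\ell,b$, if $m$ is a sufficiently large multiple of four, every admissible $Z$ is within $O(N^{-b})$, in total variation, of a matrix whose columns are $\ell$-wise independent $\mathcal N(0,I)$.*

**Proof.** Let $P$ be the law of $G$ and $b_1:=b+\ell+2$. By Gaussian and chi-square tail bounds we can choose $L$ with the following property. Under $P$, given any $L$-regular columns $z_J$ with $\#J\le\ell$, adding two further columns preserves regularity with probability $1-O(N^{-b_1})$.

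Take $Q$ from Lemma 7(2) with parameters $\ell+2,b_1,L$. By the density bound, $Q$ has the same property. Let $\mathcal R$ be the event that all $T$ columns form a regular collection. A union bound gives, for regular $z_J$ and also for empty $J$,
$$P(\mathcal R^c\mid z_J)+Q(\mathcal R^c\mid z_J)=O(N^{2-b_1}).$$

Define the measure $\mu:=1_{\mathcal R}Q+1_{\mathcal R^c}P$. For $\#J\le\ell$, let $\mu_J$ be the density of its $J$-marginal relative to that of $P$. Then $\mu_J=1$ at irregular $z_J$, and $\mu_J=1+O(N^{2-b_1})$ at regular $z_J$. Set
$$f(z):=\sum_{\#J\le\ell}\ \sum_{J'\subset J}(-1)^{\#(J\setminus J')}\big(\mu_{J'}(z_{J'})-1\big).$$
We have $|f|\le\gamma$ for some number $\gamma=O(N^{-b})$.

The marginals $\mu_J$ are consistent, so the inner sum for $J$ integrates to zero over any one column in $J$. Inclusion–exclusion then gives $\mathbb E_P(f\mid z_J)=\mu_J-1$ for $\#J\le\ell$. Hence
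$$Q^*:=\frac{\mu+(\gamma-f)P}{1+\gamma}$$
is a nonnegative measure whose marginals on any $\ell$ columns are those of $P$. Its distance from $Q$ is $O(N^{-b})$. □

### 4.4. Proofs of the theorems

The lower bounds use one family of spectra. The polynomial $\prod_{i=0}^m(y-i)$ has simple roots. Adding a small constant of suitable sign gives a polynomial with roots $0<y_0<\dots<y_m$. By Newton's identities, the power sums of $(0,\dots,m)$ and $(y_0,\dots,y_m)$ agree up to order $m$ and differ at order $m+1$.

For $\theta>0$ and an integer $1\le s\le N/(m+1)$, let $\Lambda_0(\theta,s)$ and $\Lambda_1(\theta,s)$ have diagonal entries $1+\theta i$ and $1+\theta y_i$, respectively, for $i=0,\dots,m$. Each entry is repeated $s$ times, and the remaining entries equal one. The first $m$ traces of powers agree, and
$$\|\Lambda_\alpha-I\|_k\le Cs^{1/k}\theta,\qquad|\operatorname{tr}\Lambda_0^{m+1}-\operatorname{tr}\Lambda_1^{m+1}|=c_2s\theta^{m+1},\tag{12}$$
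with $c_2>0$. The matrix $\Sigma_0-I$ has rank $ms$, while $\Sigma_1-I$ has $(m+1)s$ eigenvalues of size at least $y_0\theta$. By the Eckart–Young theorem, for all rotations,
$$\|\Sigma_0-\Sigma_1\|_\infty\ge y_0\theta,\qquad\|\Sigma_0-\Sigma_1\|_2\ge y_0\theta\sqrt s .\tag{13}$$

We also use the following elementary fact. If a quantity is $o_p(1)$ uniformly over a class, there is a deterministic $\delta_T\to0$ that bounds it with probability tending to one, uniformly over the class.

**Proof of Theorem 1(1).** Put $v_j:=N^{-1}\operatorname{tr}(S^j\Sigma)$ and $\hat v_j:=N^{-1}\operatorname{tr}(S_-^jS_+)$. Since $a(1-1/k)>2m-2$, Lemma 2 gives
$$\hat v_j=N^{-1}\operatorname{tr}(S_-^j\Sigma)+o_p(1)\qquad(j\le m-1).$$
Let $J$ be the last $2n$ times. Then $S-S_-=(2n/T)(S_J-S_-)$. By Lemma 1, $\|S\|_k=O_p(N^{1/k})$ and
$$\|S-S_-\|_k=O_p\big(N^{1/k}(n/T)^{1/k}\big)=o_p(N^{1/k}).$$
Telescoping $S^j-S_-^j$ and applying Hölder's inequality gives $\hat v_j-v_j=o_p(1)$.

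Let $\beta^*$ be coefficients of $\Sigma_d^*$. Adding the first order conditions for $\beta^*$ and for (1) gives
$$N^{-1}\|\tilde\Sigma_d-\Sigma_d^*\|_2^2\le\sum_{j=0}^d(\hat\beta_j-\beta_j^*)(\hat v_j-v_j)=o_p(1).$$

For the spectral moments, take $2m$ consecutive blocks of length $\lfloor T/(2m)\rfloor$. Let $S_1,\dots,S_m$ be the sample covariance matrices of the odd blocks. For $j\le m$,
$$\operatorname{tr}(S_1\cdots S_j)-\operatorname{tr}\Sigma^j=\sum_{i=1}^j\operatorname{tr}\big(\Sigma^{j-i}S_1\cdots S_{i-1}(S_i-\Sigma)\big),$$
which is $o_p(N)$ by Lemma 2. All these bounds are uniform over the class. □

**Proof of Theorem 1(2).** Take $s=\lfloor N/(m+1)\rfloor$. By (12), Proposition 1 applies for every sequence $\theta\to0$, and the resulting laws eventually belong to the stated class.

Suppose an estimator of $N^{-1}\operatorname{tr}\Sigma^{m+1}$ had error at most $\delta_T\to0$ with probability tending to one uniformly. Choose $\theta\to0$ with $\theta^{m+1}/\delta_T\to\infty$. By (12), the estimator would distinguish the two laws in Proposition 1 with error probabilities tending to zero. This is impossible.

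Now suppose $\|\tilde\Sigma-\Sigma_d^*\|_2^2=o_p(N)$ uniformly, with $d\ge m$. The variable $v_m=N^{-1}\operatorname{tr}(S^m\Sigma)$ has degree $2m$ in the data. On $\mathcal G_m$, its mean and variance are therefore those for an iid Gaussian sample. The variance is $O(N^{-2})$ by the Poincaré inequality. Since $\|S^m\|_2^2=O_p(N)$, there is $\delta_T\to0$ such that
$$\big|N^{-1}\operatorname{tr}\big((\tilde\Sigma-\Sigma_d^*)S^m\big)\big|+|v_m-\mathbb Ev_m|\le\delta_T\tag{14}$$
with probability tending to one uniformly. Choose $\theta$ as before, and consider the laws given by Proposition 1.

By Wick's formula, $N\mathbb Ev_m$ is a combination, with nonnegative coefficients depending only on $T$, of products $\prod_i\operatorname{tr}\Sigma^{l_i}$ with $\sum_il_i=m+1$. Pairing the two data matrices within each factor $S$ contributes $\operatorname{tr}\Sigma^{m+1}$, so this term has coefficient at least one. All other products agree for $\Sigma_0$ and $\Sigma_1$. The two values of $\mathbb Ev_m$ thus differ by at least $c_2s\theta^{m+1}/N$.

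Under these laws we claim that, for large $T$,
$$N^{-1}\operatorname{tr}(\Sigma_d^*S^m)=v_m .\tag{15}$$
For $d=\infty$ this is the orthogonality property of the projection. For finite $d$ it suffices to show that the coefficient constraint is inactive.

The ordered eigenvalues of $S$ are those of $Z_\alpha Z_\alpha'/T$ multiplied by factors $1+O(\theta)$. By Proposition 1, their distribution tends to the Marchenko–Pastur law uniformly over outcomes. That law has a density on an interval, so eventually $N^{-1}\|p_\beta(S)\|_2^2\ge c_3|\beta|^2$ for all $\beta$, with $c_3>0$.

Projection onto a convex set is a contraction, and our set contains $I$. Hence $\|\Sigma_d^*-I\|_2\le\|\Sigma-I\|_2=o(\sqrt N)$. The coefficients of $\Sigma_d^*$ therefore tend to $(1,0,\dots,0)$, an interior point of $[-R,R]^{d+1}$. This proves (15).

By (14) and (15), the statistic $N^{-1}\operatorname{tr}(\tilde\Sigma S^m)$ distinguishes the two laws in Proposition 1, a contradiction. □

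**Proof of Theorem 2.** We prove the upper bounds on $\mathcal P_m$ and the lower bounds on $\mathcal G_m$.

*Upper bounds.* For $\Sigma\le2I$, Lemma 1 gives $\|S-\Sigma\|_k=O_p(N^{1/k}\sigma)$. For (1), use $S$ if $N^{1/k}\sigma\le1$ and $I$ otherwise.

For (2), let $\tilde\Sigma$ be a nearest point to $S$ in $\mathcal F_r$ for the Frobenius norm. Then $\Delta:=\tilde\Sigma-\Sigma$ has rank at most $2r$ and $\|\Delta\|_2\le2\sqrt r$. Moreover,
$$\|\Delta\|_2^2\le2\operatorname{tr}\big((S-\Sigma)\Delta\big)\le2(2r)^{1/2-1/k}\|S-\Sigma\|_k\|\Delta\|_2,$$
which gives the stated rate.

For (3), apply Lemma 1 on two subspaces. On the kernel of $\Sigma-I$, the compression of $S$ has eigenvalues at most $1+O_p(N^{1/k}\sigma)=1+o_p(\theta_T)$. On the range of $\Sigma-I$, whose dimension is bounded, the compression has eigenvalues at least
$$(1+\theta_T)(1-O_p(T^{-1/2}))=1+\theta_T-o_p(\theta_T).$$
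By the Courant–Fischer theorem, the number of eigenvalues of $S$ above $1+\theta_T/2$ equals the rank with probability tending to one uniformly.

*Lower bounds.* Suppose an estimator had error at most $\delta_T\to0$ times the stated rate, with probability tending to one uniformly. For (1), take
$$s=1,\qquad\theta=\delta_T^{1/2}\,(1\wedge N^{1/k}\sigma).$$
For (2), take
$$s=\lfloor r/(m+1)\rfloor,\qquad\theta=\delta_T^{1/2}\,\{1\wedge(N/r)^{1/k}\sigma\}.$$
In both cases (12) implies (2), and eventually $\Sigma_\alpha\in\mathcal F_r$. By (13), selecting the orbit nearest to the estimate would recover $\alpha$ with probability tending to one. This contradicts Proposition 1.

For (3), take $s=1$ and $\theta=\theta_T/(1\wedge y_0)$. Proposition 1 applies, while the two ranks are $m$ and $m+1$. □

**Proof of Theorem 3.** Choose $m$ so that Lemmata 7(1) and 8 hold with exponent $b+1$. Every law used in the preceding lower bounds is that of $\Sigma^{1/2}Z$, with $\Sigma$ fixed and $Z$ admissible. Replace $Z$ by the matrix given by Lemma 8.

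The new sample has the same $\Sigma$ and satisfies Condition 2(1). For any $N\times\ell$ matrix $A$, the projection $A'\Sigma^{1/2}Z$ is a function of $\ell$ orthonormal combinations of the rows of $Z$. So Lemmata 7(1) and 8 give Condition 2(2) for large $T$.

The replacement changes all probabilities by $o(1)$ uniformly, and each estimation target is a fixed function of $\Sigma$ and the data. An estimator that is uniformly consistent under Condition 2 would therefore be uniformly consistent over all laws $\Sigma^{1/2}Z$ with admissible $Z$ and $\Sigma$ in the relevant class. The proofs of Theorems 1(2) and 2(3) use only such laws, so they exclude this. □
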